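\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf 1}

\title{Sharp Load Thresholds for Simultaneous Best-Response Dynamics\\ in a Load Balancing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic load balancing game of Fardno and Etesami, in which selfish players split arriving jobs among heterogeneous servers with fixed service rates. They proved that best responses empty the system in polynomial time when one job arrives per round, and they left simultaneous arrivals open. We allow up to $k$ jobs per round, with arbitrary lengths whose sum is at most a fraction $\rho<1$ of the total service rate. First, suppose that each player best responds to the observed loads alone, as in the original algorithm. For every $k\ge2$, we prove that all instances empty in finite time if and only if $\rho<k/(2k-2)$. Below this threshold we bound the time explicitly, and the strategies reach a pure Nash equilibrium of the static game. Second, if players also respond to one another's previous actions, the loads tend to zero in all instances if and only if $\rho\le1/k$. Third, if each round contains one sequential sweep of best responses, the system empties for every $\rho<1$. In this case we determine the convergence time exactly and show that no scheduling policy is faster. For $k=1$, this replaces the known upper bounds by the exact value.
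\end{abstract}

\section{Introduction}

Load balancing becomes harder when several independent agents act on the same information at the same moment. A server that looks lightly loaded attracts all of them, and it may be the most congested server one round later.

Fardno and Etesami~\cite{FE} proposed a game in which players divide their jobs among servers to minimize their own waiting times, and unfinished work carries over to the next round. Let $\mu_j$ and $s_j^0$ be the rate and the initial load of server $j$, and put
\begin{equation}\label{eq:params}
M=\sum_j\mu_j,\qquad U=\max_j\frac{s^0_j}{\mu_j},\qquad \bar u=\frac1M\sum_js_j^0 .
\end{equation}
Their main theorem for the dynamic game assumes that a single job, of length at most $\rho M$ with $\rho<1$, arrives in each round. It states that best responses empty all servers within
\[
O\!\left(\lceil U\rceil\,\frac{1+\bar u}{1-\rho}\right)
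\]
rounds, and that the strategies converge to a pure Nash equilibrium (NE) of the static game. On the basis of simulations, they suggested that convergence persists when all players dispatch in every round, and they posed this as a direction for future work.

We extend their theorem to simultaneous arrivals. The outcome depends on what a player knows about the other jobs of the same round: nothing, the actions their owners used previously, or the actions their owners currently intend to use. In each of these three cases we find the exact range of $\rho$ in which the loads are guaranteed to vanish.

\subsection{Related Work}

The closest work is \cite{FE}, from which we take the model, the closed-form best response, and the idea of following a growing set of equally loaded servers. The proof of the dynamic theorem there gives the explicit bound $(\lceil U\rceil+\bar u)/(1-\rho)$. An appendix gives a second bound, which also depends on the smallest rate and the smallest job. The same paper shows that one sweep of best responses solves the static game if every player initially uses every server. Etesami~\cite{E26} later considered simultaneous dispatch to stochastic machines. That work treats a finite discounted Markov game and bounds the Nash regret of a policy-gradient method, so both the dynamics and the guarantee differ from ours.

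It is well known that concurrent greedy decisions can oscillate. Theocharis~\cite{Th} showed that simultaneous best responses in a linear Cournot market cease to converge when there are more than two firms. Mitzenmacher~\cite{Mi} described herd behavior caused by old queue information, and Fischer and V\"ocking~\cite{FV} studied how to avoid such oscillations in routing. For stochastic systems with several dispatchers, stability and heavy-traffic results appear in \cite{VKO,ZSW}. Goren, Vargaftik and Moses~\cite{GVM1,GVM2} point out that dispatchers herd when each one water-fills as if it were alone, and they design randomized rules that prevent this. Our question is at which load herding can persist. We are not aware of an earlier answer for these dynamics.

For unsplittable jobs, Even-Dar, Kesselman and Mansour~\cite{EKM} bound the convergence time of sequential selfish moves. Fotakis~\cite{Fo} proves convergence within $n$ best responses for symmetric $n$-player congestion games on extension-parallel networks. Our static result is a splittable analogue, and it uses the familiar observation that best responses do not lower the minimum load.

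\subsection{Contributions}

Suppose that at most $k$ jobs arrive per round, with total length at most $\rho M$, where $\rho<1$.
\begin{itemize}
\item \textbf{A sharp threshold for simultaneous play.} Let $k\ge2$, and let each player run the algorithm of \cite{FE} unchanged. All instances empty if and only if $\rho<\rho_k:=k/(2k-2)$. Below the threshold, the time is $O(U+1+\bar u/(1-\rho))$ for $k=2$ and $U+O(k(\bar u+1)+1/(\rho_k-\rho))$ for $k\ge3$, with absolute constants (Theorem~\ref{thm:main}).
\item \textbf{The exact convergence time.} One sweep of best responses solves the static game from every initial profile (Theorem~\ref{thm:static}). With one sweep per round, the system is empty at every time at which any policy could make it empty. The convergence time is at most $\lceil\max\{U,\bar u/(1-\rho)\}\rceil$, with equality when exactly $\rho M$ units of work arrive per round (Theorem~\ref{thm:sweep}). The setting of \cite{FE} is the case $k=1$.
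\item \textbf{A sharp threshold for lagged information.} Let $k\ge2$. If players respond to one another's previous actions, the loads tend to zero in all instances if and only if $\rho\le1/k$ (Theorem~\ref{thm:lag}).
\end{itemize}

\subsection{Organization and Notations}

Section~\ref{sec:model} defines the games. Sections~\ref{sec:static} and~\ref{sec:dynamic} treat the static and the dynamic game. Section~\ref{sec:num} works through an instance from \cite{FE}, and Section~\ref{sec:concl} concludes. Three proofs are deferred to the Appendix.

Operations and inequalities on vectors are coordinatewise, a scalar is identified with a constant vector, and $x^+=\max\{x,0\}$. Table~\ref{tab:not} collects the remaining notation.

\begin{table}[H]
\centering\small
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Meaning}\\ \hline
$p_j=\mu_j/M$&weight of server $j$\\
$\av v=\sum_jp_jv_j$&weighted mean of $v\in\mathbb R^m$\\
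$u^t_j=s^t_j/\mu_j$&level of server $j$ at the start of round $t$\\
$U=\max_ju^0_j,\ \ \bar u=\av{u^0}$&largest and mean initial level\\
$z^t,\ \ y^t=u^t+z^t$&levels added in round $t$, and levels before service\\
$r_t=\av{z^t}$&work arriving in round $t$, divided by $M$\\
$k,\ \rho$&bounds on the number of jobs per round and on $r_t$\\
$\tau$&convergence time\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

\section{Problem Formulation}\label{sec:model}

\subsection{Static Load Balancing Game}

There are $m$ servers, with rates $\mu_j>0$ and initial loads $s_j\ge0$, and $n$ players. Player $i$ owns a job of length $\lambda_i>0$. Its action is a probability vector $a_i$, where $a_{ij}$ is the share of the job sent to server $j$. Its cost, as defined in \cite{FE}, is
\[
D_i(a)=\sum_{j=1}^m\frac{\lambda_ia_{ij}}{\mu_j}\Big(\frac{\lambda_ia_{ij}}2+s_j+\sum_{\ell\ne i}\lambda_\ell a_{\ell j}\Big).
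\]
We describe the loads by the levels $u_j=s_j/\mu_j$, and the action of player $i$ by the vector $z_i$ with entries $z_{ij}=\lambda_ia_{ij}/\mu_j$. The feasible actions are then the vectors $z_i\ge0$ with $\av{z_i}=\lambda_i/M$, and
\begin{equation}\label{eq:cost}
D_i=M\av{z_i\,(z_i/2+b)},\qquad b=u+\sum_{\ell\ne i}z_\ell .
\end{equation}
For any vector $b\ge0$, we call the minimizer of \eqref{eq:cost} the best response to the \emph{background} $b$.

\subsection{Dynamic Load Balancing Game}

In round $t=0,1,\dots$, a possibly empty set $N_t$ of players is \emph{active}. Each $i\in N_t$ receives a job of length $\lambda_i^t>0$ and dispatches it according to an action $a_i^t$. The loads evolve by
\[
s_j^{t+1}=\Big(s_j^t+\sum_{i\in N_t}\lambda_i^ta_{ij}^t-\mu_j\Big)^+ .
\]
In terms of levels,
\begin{equation}\label{eq:dyn}
z^t=\sum_{i\in N_t}z_i^t,\qquad y^t=u^t+z^t,\qquad u^{t+1}=(y^t-1)^+ .
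\end{equation}
The \emph{stage game} of round $t$ is the static game among the active players with initial loads $s^t$. The \emph{convergence time} $\tau$ is the least $T$ such that $s^t=0$ for all $t\ge T$, and $\tau=\infty$ if there is no such $T$.

\begin{assumption}\label{as}
There are an integer $k\ge1$ and a number $\rho\in(0,1)$ such that, in every round, $|N_t|\le k$ and $r_t:=\sum_{i\in N_t}\lambda_i^t/M\le\rho$.
\end{assumption}

This assumption is in force throughout, and the arrivals are otherwise arbitrary. The dynamic game of \cite{FE} has $k=1$ and $\rho=\max_i\lambda_i/M$. The simultaneous game proposed there has $k=n$ and $\rho=\sum_i\lambda_i/M$.

\begin{example}\label{ex}
Take two servers of rate $2$, with $s^0=(1,0)$, and three players who each receive a unit job in every round. A player who looks only at the loads sends its whole job to the second server. All three do so, which gives $s^1=(0,1)$ and then $s^2=(1,0)$. The system never empties, although $\rho=3/4$. Theorem~\ref{thm:main} shows that three such players cannot sustain a backlog at any smaller load, whatever the servers and the job lengths are.
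\end{example}

\section{Theoretical Results for the Static Game}\label{sec:static}

We first restate the best-response formula of \cite{FE} in terms of levels.

\begin{lemma}\label{lem:br}
The unique best response of player $i$ to a background $b\ge0$ is $z_i=(C-b)^+$, where the \emph{water level} $C>0$ is the unique solution of $\av{(C-b)^+}=\lambda_i/M$. Moreover, $\av{(h-b)^+}\le\lambda_i/M$ implies $h\le C$, and $\av{(h-b)^+}\ge\lambda_i/M$ implies $h\ge C$.
\end{lemma}

\begin{proof}
The cost is strictly convex. Its KKT conditions say that, for some $C$, we have $b+z_i\ge C$, with equality wherever $z_i>0$. This means $z_i=(C-b)^+$. The remaining claims hold because $h\mapsto\av{(h-b)^+}$ is continuous, vanishes for $h\le\min_jb_j$, and increases strictly to infinity after that point.
\end{proof}

The next theorem removes the assumption in \cite{FE} that all initial shares are positive.

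\begin{theorem}\label{thm:static}
For a profile of the static game, let $y=u+\sum_iz_i$ and $h=\min_jy_j$. The profile is an NE if and only if $y=\max\{u,h\}$. From any initial profile, any sequence of best responses is at an NE as soon as every player has updated at least once.
\end{theorem}

\begin{proof}
Let $S=\{j:y_j=h\}$. By the KKT conditions above, player $i$ is best responding exactly when $z_i$ is supported on $S$. This holds for all players exactly when $y_j=u_j$ for all $j\notin S$, that is, when $y=\max\{u,h\}$.

Now let player $i$ update. Its background is $b=y-z_i$. Since $y\ge h$, we have $(h-b)^+\le z_i$, so Lemma~\ref{lem:br} gives $C\ge h$. The new levels are $\max\{b,C\}$, and their minimum is attained on $S'=\{j:b_j\le C\}$. This set contains the support of the new action. It also contains $S$, because $b_j\le h\le C$ on $S$. Thus the set of lowest servers only grows, and it contains the support of every player who has updated.
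\end{proof}

\section{Theoretical Results for the Dynamic Game}\label{sec:dynamic}

Algorithm~\ref{alg} lists three ways to play best responses when several jobs arrive together. For $k=1$, all three coincide with the algorithm of \cite{FE}. The state-only rule is that algorithm, run without change by each active player. The simultaneous experiments in \cite{FE} also let players react to the strategies of the others, without specifying which version of those strategies is visible. The lagged rule and the sweep rule are two ways to make this precise.

\begin{algorithm}[H]
\caption{Best-Response Dynamics with Simultaneous Arrivals}\label{alg}
Each player stores its latest action, which is initially arbitrary. In round $t$, the active players observe $s^t$, update by one of the following rules, and then dispatch their jobs.
\begin{itemize}
\item \emph{State-only rule.} Each active player best responds to the background $u^t$.
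\item \emph{Lagged rule.} Each active player best responds, in the stage game, to the actions that the other active players had stored at the start of the round.
\item \emph{Sweep rule.} The active players update once each, in any order. Each best responds, in the stage game, to the currently stored actions of the others.
\end{itemize}
\end{algorithm}

We begin with a lemma that converts a bound on newly created levels into a bound on $\tau$.

\begin{lemma}\label{lem:time}
Suppose that numbers $c_t$ satisfy $y^t\le\max\{u^t,c_t\}$ for all $t$. Then, for all $T\ge0$,
\begin{equation}\label{eq:unroll}
u^T\le\max\Big\{0,\ U-T,\ \max_{t<T}\,(t+c_t-T)\Big\}.
\end{equation}
If also $c_t\le1+k(W_0-\delta t)^+$ for all $t$, where $W_0\ge0$ and $\delta>0$, then
\[
\tau\le\big\lceil\max\{U,\ 1+W_0\max\{k,1/\delta\}\}\big\rceil .
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:unroll} follows by induction from $u^{t+1}\le\max\{0,u^t-1,c_t-1\}$. Let $T$ be an integer at least as large as the claimed bound, and let $t<T$. If $t\ge W_0/\delta$, then $t+c_t\le t+1\le T$. Otherwise $t+c_t\le1+t+k(W_0-\delta t)$. This is affine in $t$, and its values at $t=0$ and $t=W_0/\delta$ are at most $T$. Hence $u^T=0$ by \eqref{eq:unroll}.
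\end{proof}

Under the state-only rule, let $C_i^t$ be the water level of player $i$ in round $t$. Then
\begin{equation}\label{eq:z}
z^t=\sum_{i\in N_t}(C_i^t-u^t)^+,\qquad\text{and we set}\qquad c_t=\sum_{i\in N_t}C_i^t .
\end{equation}
Thus $c_t$ is the level that an empty server would receive. When discussing a single round, we drop the index $t$ and write $u'$ for $u^{t+1}$. Call a state $u$ \emph{safe} if $\av{(1-ku)^+}\ge\rho$, or equivalently if $\av{\min\{ku,1\}}\le1-\rho$.

\begin{lemma}\label{lem:basic}
Every round of the state-only rule satisfies
\begin{equation}\label{eq:basic}
(c-ku)^+\le z\le c,\qquad y\le\max\{u,c\},\qquad c\le\rho+k\av u .
\end{equation}
If $c\le1$, then $u'=(u-1)^+$. If $u$ is safe, then $c\le1$ and $u'$ is safe.
\end{lemma}

\begin{proof}
The bounds on $z$ follow from \eqref{eq:z}, since $u\ge0$ and there are at most $k$ terms. Averaging $c-ku\le z$ gives the bound on $c$. If no player uses server $j$, then $y_j=u_j$. If a nonempty set $A$ of players uses it, then $y_j=\sum_{i\in A}C_i-(|A|-1)u_j\le c$. This proves \eqref{eq:basic}.

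If $c\le1$, then $u\le y\le\max\{u,1\}$, so $u'=(u-1)^+$. If $u$ were safe and $c>1$, we would have
\[
\rho\ge\av z\ge\av{(c-ku)^+}>\av{(1-ku)^+}\ge\rho,
\]
which is impossible. Hence a safe state has $c\le1$ and $u'\le u$, so $u'$ is safe.
\end{proof}

The main step is to show that a safe state is reached. The total load alone does not serve as a Lyapunov function, because it can increase when the players crowd onto a few slow servers. Such a round, however, leaves many other servers empty. For $k\ge3$ we therefore add a multiple of the weight of the nonempty servers. Recall that $\rho_k=k/(2k-2)$.

\begin{lemma}\label{lem:drift}
Consider the state-only rule with $k\ge2$ and $\rho<\rho_k$. There is a function $W$, nondecreasing in each coordinate and with $W(u)\ge\av u$, such that $W(u')\le W(u)-\delta$ whenever $u$ is not safe. One can take
\begin{enumerate}
\item[(a)] $W(u)\le2\av u$ and $\delta=(1-\rho)/2$, if $k=2$;
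\item[(b)] $W(u)\le\av u+\frac12$ and $\delta=(1-\rho/\rho_k)/3$, if $k\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:two}. For $k\ge3$, define
\begin{equation}\label{eq:W}
\theta=\frac1{k-1},\qquad\gamma=\frac12-\theta,\qquad W(u)=\av{u+\gamma\one_{u>0}} .
\end{equation}
These constants satisfy
\begin{equation}\label{eq:const}
0\le\gamma<\frac12,\qquad\gamma+\frac1k=\frac12-\frac1{k(k-1)}\ge\frac13,\qquad\rho_k=\frac{k\theta}2=\frac{1+\theta}2\le\frac34 .
\end{equation}
Let $u$ be a state that is not safe. There are two cases.

\smallskip\noindent\emph{Case $c\le1$.} Here $u'=(u-1)^+$. The quantity $u_j+\gamma\one_{u_j>0}$ falls by $1$ if $u_j>1$, and by $u_j+\gamma$ if $0<u_j\le1$. By \eqref{eq:const}, it falls by at least $\frac13\min\{ku_j,1\}$ on every server. Since $u$ is not safe, $W$ falls by at least $(1-\rho)/3\ge\delta$.

\smallskip\noindent\emph{Case $c>1$.} We have $u'-u=z-1+(1-y)^+$ and $\one_{u'>0}-\one_{u>0}=\one_{u=0}-\one_{y\le1}$. Also $(1-y)^+-\gamma\one_{y\le1}\le(1-\gamma-y)^+$. Therefore
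\begin{equation}\label{eq:step}
W(u')-W(u)\le r-1+\av{(1-\gamma-y)^++\gamma\one_{u=0}} .
\end{equation}
We bound both terms in the average by affine functions of $x=z/c$, whose mean is $r/c$. By \eqref{eq:basic}, we have $0\le x\le1$, and $x=1$ wherever $u=0$. Thus $\one_{u=0}\le x$. Again by \eqref{eq:basic}, $u\ge(c-z)/k$, so
\begin{equation}\label{eq:ylow}
y\ge(1-x)\frac ck+xc .
\end{equation}
Put $B=(1-\gamma-c/k)^+$. Since $1-\gamma-c<0$, inequality \eqref{eq:ylow} gives $(1-\gamma-y)^+\le(1-x)B$. Substituting into \eqref{eq:step}, we obtain
\begin{equation}\label{eq:F}
W(u')-W(u)\le F(r):=r-1+B\Big(1-\frac rc\Big)+\frac{\gamma r}c .
\end{equation}
For fixed $c$ the function $F$ is affine, so it suffices to evaluate it at $0$ and at $\rho_k$. By \eqref{eq:const} and $c>1$, we have $F(0)=B-1\le-1/3$. If $B=0$, then
\begin{equation}\label{eq:B0}
F(\rho_k)=\rho_k-1+\frac{\gamma\rho_k}c\le\rho_k-1+\gamma=-\frac\theta2<0 .
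\end{equation}
If $B>0$, we use $1-2\gamma=2\theta$ and $\rho_k(1+1/k)-\gamma=2\theta$ to get
\begin{equation}\label{eq:square}
F(\rho_k)=\rho_k\Big(1+\frac1k\Big)-\gamma-\frac ck-\frac{(1-2\gamma)\rho_k}c
=2\theta-\frac ck-\frac{k\theta^2}c=-\frac{(c-k\theta)^2}{kc}\le0 .
\end{equation}
In both cases $F(r)\le(1-r/\rho_k)F(0)\le-\delta$, since $0\le r\le\rho<\rho_k$.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\rho_k=k/(2k-2)$, and suppose that the players follow the state-only rule.
\begin{enumerate}
\item[(i)] If $\rho<\rho_k$, then for all service rates, initial loads and arrivals satisfying Assumption~\ref{as},
\[
\tau\le
\begin{cases}
\left\lceil\max\left\{U,\ 1+\dfrac{4\bar u}{1-\rho}\right\}\right\rceil,&k=2,\\[12pt]
U+32k(\bar u+1)+\dfrac4{\rho_k-\rho},&k\ge3 .
\end{cases}
\]
In every round $t\ge\tau$, the active players use $a_{ij}^t=\mu_j/M$, which is a pure NE of the static game with zero initial loads.
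\item[(ii)] If $\rho_k\le\rho<1$, there is an instance with two identical servers and $k$ equal jobs of total length $\rho M$ per round in which the total load is a positive constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $W$ and $\delta$ be as in Lemma~\ref{lem:drift}, and write $W_t=W(u^t)$. Suppose that $c_t>1$. By Lemma~\ref{lem:basic}, none of $u^0,\dots,u^t$ is safe. Hence $\av{u^t}\le W_t\le W_0-\delta t$, and \eqref{eq:basic} gives $c_t\le1+k(W_0-\delta t)$. Thus Lemma~\ref{lem:time} applies, and
\begin{equation}\label{eq:first}
\tau\le\big\lceil\max\{U,\ 1+W_0\max\{k,1/\delta\}\}\big\rceil .
\end{equation}
This proves finite convergence for every $k\ge2$. For $k=2$ it gives the stated bound, since $W_0\le2\bar u$ and $1/\delta=2/(1-\rho)\ge k$. For $k\ge3$, Appendix~\ref{app:time} derives the stated bound from \eqref{eq:F} and \eqref{eq:first}.

When $u^t=0$, Lemma~\ref{lem:br} gives $z_i^t=\lambda_i^t/M$ on every server, that is, $a_{ij}^t=\mu_j/M$. All levels are then equal, so the profile is an NE by Theorem~\ref{thm:static}.

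(ii) Let $p_1=p_2=1/2$, let every job have length $\rho M/k$, and start from $u^0=(2\rho-1,0)$. One whole job raises the empty server to level $2\rho/k$. The inequality $2\rho/k\le2\rho-1$ is equivalent to $\rho\ge\rho_k$, so every player uses only the empty server. Since $0<2\rho-1<1$, the next state is $(0,2\rho-1)$. By symmetry, these two states alternate forever.
\end{proof}

\begin{remark}
Two simultaneous players converge at every load below capacity, since $\rho_2=1$. Any number of players converge at every load $\rho\le1/2$, since $\rho_k>1/2$. The example in (ii) extends to any $m\ge2$, because splitting a server into several servers with the same level does not affect the dynamics.
\end{remark}

\begin{remark}
Every policy needs at least $U$ rounds. The term $k\bar u$ is also needed, up to its constant factor. To see this, take $u^0=(0,U)$ with $p_1U\le\rho/k$, and $k$ jobs of length $\rho M/k$. Each water level is at least $U$ by Lemma~\ref{lem:br}. Hence $y_1^0\ge kU$, and $\tau\ge kU\ge k\bar u$. So, for fixed $k\ge3$ and $\rho<\rho_k$, the bound in (i) is attained up to an absolute constant factor as $U\to\infty$. We do not claim that its dependence on $\rho_k-\rho$ is optimal.
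\end{remark}

We turn to the sweep rule, which for $k=1$ is exactly the setting of \cite{FE}. The proof looks back to the last time at which a common level was zero, as in the classical analysis of a single queue~\cite{Li}.

\begin{theorem}\label{thm:sweep}
Let $k\ge1$. Under the sweep rule, $s^T=0$ if and only if
\begin{equation}\label{eq:exact}
\av{(u^0-\sigma)^+}+\sum_{t=\sigma}^{T-1}r_t\le T-\sigma\qquad\text{for }\sigma=0,1,\dots,T .
\end{equation}
These conditions are necessary for $s^T=0$ under every scheduling policy, even a centralized one that knows all arrivals in advance. Under the sweep rule and Assumption~\ref{as},
\begin{equation}\label{eq:sweep}
\tau\le\left\lceil\max\left\{U,\ \frac{\bar u}{1-\rho}\right\}\right\rceil,
\end{equation}
with equality if $r_t=\rho$ for all $t$. The actions in every round form an NE of the stage game.
\end{theorem}

\begin{proof}
Under any policy, $u^\sigma\ge(u^0-\sigma)^+$ and $\av{u^{t+1}}\ge\av{u^t}+r_t-1$. Summing from $\sigma$ to $T-1$ shows that $u^T=0$ implies \eqref{eq:exact}.

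Under the sweep rule, Theorem~\ref{thm:static} shows that each round is played at an NE. Thus $y^t=\max\{u^t,h_t\}$ with $h_t=\min_jy_j^t$, and this also holds when $N_t$ is empty. Put $g_0=0$ and $g_{t+1}=(h_t-1)^+$. We claim that
\begin{equation}\label{eq:shape}
u^t=\max\{u^0-t,\ g_t\}.
\end{equation}
This is true for $t=0$. If it is true for $t$, then $h_t\ge g_t$, so $y^t=\max\{u^0-t,h_t\}$, and \eqref{eq:dyn} gives the claim for $t+1$.

Assume \eqref{eq:exact}. The case $\sigma=T$ gives $u^0\le T$, so $u^T$ is the constant vector $g_T$. Suppose that $g_T>0$, and let $\sigma<T$ be the last time with $g_\sigma=0$. Then $u^\sigma=(u^0-\sigma)^+$ by \eqref{eq:shape}. For $\sigma\le t<T$ we have $h_t>1$, and so $u^{t+1}=y^t-1$. Consequently
\[
g_T=\av{u^T}=\av{(u^0-\sigma)^+}+\sum_{t=\sigma}^{T-1}(r_t-1)\le0,
\]
a contradiction. Hence $u^T=0$.

Finally, let $T\ge\max\{U,\bar u/(1-\rho)\}$ be an integer. The function
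\[
\sigma\mapsto\av{(u^0-\sigma)^+}-(1-\rho)(T-\sigma)
\]
is convex and is nonpositive at $\sigma=0$ and $\sigma=T$. It is therefore nonpositive on $[0,T]$, which implies \eqref{eq:exact} and proves \eqref{eq:sweep}. If $r_t=\rho$ for all $t$, the cases $\sigma=0$ and $\sigma=T$ of \eqref{eq:exact} give the matching lower bound.
\end{proof}

\begin{remark}
For $k=1$, the bound \eqref{eq:sweep} reads
\[
\tau\le\left\lceil\max\left\{\max_j\frac{s_j^0}{\mu_j},\ \frac{\sum_js_j^0}{\sum_j\mu_j-\lambda_{\max}}\right\}\right\rceil,
\]
where $\lambda_{\max}$ is the largest job length. In contrast with the main bound of \cite{FE}, the largest initial level is no longer divided by $1-\rho$.
\end{remark}

Our last theorem shows that reacting to old actions gives a smaller guaranteed range than ignoring the other players altogether.

\begin{theorem}\label{thm:lag}
Let $k\ge2$, and suppose that the players follow the lagged rule.
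\begin{enumerate}
\item[(i)] If $\rho\le1/k$, then $s^t\to0$ in every instance satisfying Assumption~\ref{as}. If $\rho<1/k$, then moreover
\[
\tau\le\left\lceil\max\left\{U,\ 1+\frac{k\bar u}{1-k\rho}\right\}\right\rceil .
\]
Both statements remain true if each player responds to an arbitrary forecast of the other active players' actions.
\item[(ii)] If $1/k<\rho<1$, there is an instance with two initially empty servers and $k$ equal jobs of total length $\rho M$ per round in which $s^t$ does not tend to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:lag}.
\end{proof}

\begin{remark}\label{rem:lag}
Part (i) concerns the loads only. The construction for (ii) shows that, under the lagged rule, the actions can alternate forever at every $\rho\in(0,1)$.
\end{remark}

\section{A Numerical Example}\label{sec:num}

Setting 7 of \cite{FE} can be solved by hand. It has $\mu=(2,2)$, $s^0=(10,50)$, and eight jobs with total length $3.8$ and largest length $0.9$. Thus $U=25$ and $\bar u=15$.

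With one arrival per round, \eqref{eq:sweep} and the bound $\tau\ge U$ give $\tau=25$ for every arrival order. With all eight jobs in every round we have $\rho=0.95$, and the sweep rule gives $\tau=300$.\footnote{The counts reported in \cite{FE} are $24$ and $280$. These are the values that Theorem~\ref{thm:sweep} gives for the state $(8,48)$, which is reached after one round of service without arrivals.}

The state-only rule behaves differently, and here $\rho>\rho_8=4/7$. Whenever the two loads differ by at least $0.9$, every job goes entirely to the shorter queue. The first ten rounds therefore lead to $(28,30)$. For $x\ge0.2$, two rounds take $(x,x+2)$ to $(x+1.8,x)$ and then to $(x-0.2,x+1.8)$. Hence $s^{290}=(0,2)$. From round $291$ on, the state alternates between $(1.8,0)$ and $(0,1.8)$. The total load falls at the optimal rate for $291$ rounds and then stays constant.

\section{Conclusions}\label{sec:concl}

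We extended the convergence theorem of \cite{FE} from one arrival per round to $k$ arrivals. For $k\ge2$, the loads are guaranteed to vanish exactly for $\rho<k/(2k-2)$ under the state-only rule and exactly for $\rho\le1/k$ under the lagged rule. Under the sweep rule they vanish for every $\rho<1$, in the least possible time.

The first two thresholds are worst-case values over service rates and job lengths, and a particular system may converge above them. It remains open to find the threshold of a given system, and to find the true growth of the convergence time as $\rho$ approaches $\rho_k$ for $k\ge3$. We have also not treated random service rates, the other extension proposed in \cite{FE}.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:drift}(a)}\label{app:two}

For $v\in\mathbb R^m$ and $q\in(0,1]$, define
\[
Q_v(q)=\min\Big\{a:\sum_{j:v_j\le a}p_j\ge q\Big\},\qquad W(v)=2\int_{1/2}^1Q_v(q)\,dq .
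\]
Thus $W(v)$ is the mean of the upper half of $v$, known as the conditional value-at-risk at level $1/2$~\cite{RU}. It is nondecreasing in each coordinate. Since $Q_{g(v)}=g(Q_v)$ for every nondecreasing $g$, we have $W(v+a)=W(v)+a$ for constants $a$, and
\begin{equation}\label{eq:split}
W(v)=W(\min\{v,1\})+W((v-1)^+).
\end{equation}
The function $a\mapsto\av{|v-a|}$ is minimized at the median $Q_v(1/2)$, where it equals $\int_{1/2}^1Q_v-\int_0^{1/2}Q_v$. Hence
\begin{equation}\label{eq:mad}
W(v)=\av v+\min_a\av{|v-a|}.
\end{equation}
In particular, $\av v\le W(v)\le2\av v$ for $v\ge0$.

Let $k=2$, and let $u$ be a state that is not safe. If $c\le1$, then $u'=(u-1)^+$, and \eqref{eq:split} gives
\[
W(u)-W(u')=W(\min\{u,1\})\ge\tfrac12\av{\min\{2u,1\}}>\tfrac12(1-\rho).
\]

Now let $c>1$. We have $y=g(u)$, where $g(\xi)=\xi+\sum_i(C_i-\xi)^+$. The sum has at most two terms, so $g$ has slopes in $\{-1,0,1\}$, and $|y-g(a)|\le|u-a|$ for every $a$. By \eqref{eq:mad}, $W(y)\le W(u)+\rho$. Put $\eta=(1-Q_y(1/2))^+$. For $q\ge1/2$ we have $(Q_y(q)-1)^+\le Q_y(q)-1+\eta$. Therefore
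\[
W(u')\le W(y)-1+\eta\le W(u)-(1-\rho)+\eta .
\]
This proves the claim if $\eta\le(1-\rho)/2$.

Otherwise $\eta>0$, and the servers with $y_j\le1-\eta$ have total weight at least $1/2$. By \eqref{eq:basic}, $y\ge c-u$, so each of these servers satisfies $c-1+\eta\le u_j\le y_j<1$. It follows that $W(\min\{u,1\})\ge c-1+\eta$. On the other hand, $y\le\max\{u,c\}$ gives $u'\le(c-1)+(u-1)^+$. Using \eqref{eq:split}, we conclude that
\[
W(u')\le c-1+W(u)-W(\min\{u,1\})\le W(u)-\eta<W(u)-\tfrac12(1-\rho).
\]
This completes the proof.\qed

\subsection{The Time Bound in Theorem~\ref{thm:main} for $k\ge3$}\label{app:time}

Let $W$ be as in \eqref{eq:W}. By Lemmas~\ref{lem:basic} and~\ref{lem:drift}, the sequence $W_t=W(u^t)$ is nonincreasing. The idea is that a round which creates a long queue also forces a proportional decrease of $W$.

First, we claim that a round with $c=c_t\ge2$ satisfies
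\begin{equation}\label{eq:big}
W_t-W_{t+1}\ge\frac1{16}\min\Big\{\frac ck,1\Big\}.
\end{equation}
By \eqref{eq:F}, it suffices to bound $F(0)$ and $F(\rho_k)$, and we know that $F(0)\le-1/3$. If $B=0$, the equality in \eqref{eq:B0} and the bounds \eqref{eq:const} give $F(\rho_k)\le-\frac14+\frac3{16}=-\frac1{16}$. If $B>0$, then $k\theta\le\frac32\le\frac34c$, so \eqref{eq:square} gives $F(\rho_k)\le-c/(16k)$. This proves \eqref{eq:big}.

Next, we claim that
\begin{equation}\label{eq:pay}
c_t\ge2\ \text{ and }\ t<T\le t+c_t\qquad\Longrightarrow\qquad T-t\le32k\,(W_t-W_T).
\end{equation}
If $c_t\le k$, this follows from \eqref{eq:big}. If $c_t>k$, put $\ell=\lfloor c_t/k\rfloor\ge c_t/(2k)$. By \eqref{eq:ylow}, $y^t\ge c_t/k$, so $u^{t+i}\ge1$ for $1\le i<\ell$. In each of these rounds the mean level falls by at least $1-\rho\ge1/4$, and the indicator term of $W$ cannot increase. Together with \eqref{eq:big}, this gives
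\[
W_t-W_T\ge\frac{\min\{T-t,\ell\}}{16}\ge\frac{T-t}{32k},
\]
which proves \eqref{eq:pay}.

Let $T_1$ be the first time at which all levels are at most $1$. It is finite by \eqref{eq:first}. We show by strong induction that
\begin{equation}\label{eq:ind}
T\le U+32k\,(W_0-W_T)\qquad\text{for all }T<T_1 .
\end{equation}
This is clear if $T\le U$. Otherwise, since some level exceeds $1$ at time $T$, inequality \eqref{eq:unroll} gives a $t<T$ with $t+c_t-T>1$. Then $c_t>2$ and $T<t+c_t$. Adding \eqref{eq:pay} to the induction hypothesis for $t$ proves \eqref{eq:ind}. Since $W_0\le\bar u+\frac12$, we obtain
\[
T_1\le U+32k\bar u+16k+1 .
\]

Finally, apply \eqref{eq:first} to the process started at time $T_1$, when the largest level is at most $1$ and $W\le3/2$. Since $1/\delta=3\rho_k/(\rho_k-\rho)$ and $\rho_k\le3/4$,
\[
\tau-T_1\le2+\frac32\max\Big\{k,\frac1\delta\Big\}\le2+\frac{3k}2+\frac4{\rho_k-\rho}.
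\]
Adding the last two bounds gives $\tau\le U+32k(\bar u+1)+4/(\rho_k-\rho)$.\qed

\subsection{Proof of Theorem~\ref{thm:lag}}\label{app:lag}

(i) Let $\rho\le1/k$. For a state $u$, define $H$ by $\av{(H-u)^+}=\rho$, and put $v=(H-u)^+$. The number $H$ is nondecreasing in $u$, and
\begin{equation}\label{eq:H}
H=\rho+\av{\min\{u,H\}} .
\end{equation}
Whatever actions player $i$ forecasts, its background is $u+f_i$ with $f_i\ge0$ and $\av{f_i}=r-\lambda_i/M$. Hence
\[
\av{(H-u-f_i)^+}\ge\rho-\av{f_i}\ge\lambda_i/M .
\]
By Lemma~\ref{lem:br}, its water level is at most $H$, so $z_i\le v$. It follows that $z\le kv$ and $y\le\max\{u,kH\}$. In particular, if $H\le1/k$ in some round, then $u'\le u$, and so $H\le1/k$ in all later rounds.

Consider a round with $H\ge1/k$, and let $G=\min\{H,1\}$. We claim that
\begin{equation}\label{eq:serve}
\min\{y,1\}\ge G-v+\frac z{kG}.
\end{equation}
The right side is at most $y$, because $G-v\le u$ and $kG\ge1$. It is also at most $G+v(1/G-1)$, because $z\le kv$. The latter expression equals $1$ if $G=1$. If $G=H$, it is at most $1$ because $v\le H$. This proves \eqref{eq:serve}. Since $u'=y-\min\{y,1\}$ and $r\le\rho$, averaging gives
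\begin{equation}\label{eq:lagdrift}
\av{u'}-\av u\le\rho\Big(1-\frac1{kG}\Big)-G+\rho
=-\Big(\frac1k-\rho\Big)-\frac{(G-\rho)(G-1/k)}G .
\end{equation}

Suppose that $\rho<1/k$, and put $\delta=1/k-\rho$. If $H_t>1/k$, then \eqref{eq:lagdrift} applies to all earlier rounds, so $\av{u^t}\le\bar u-\delta t$. By \eqref{eq:H}, $kH_t\le1+k(\bar u-\delta t)$. Lemma~\ref{lem:time}, with $c_t=kH_t$ and $W_0=\bar u$, gives the stated bound.

Suppose that $\rho=1/k$. Then $H_t\ge1/k$ for all $t$ by \eqref{eq:H}, and summing \eqref{eq:lagdrift} gives $\sum_t(G_t-\rho)^2\le\bar u$. Since $\rho<1$, it follows that $H_t\to\rho$. By \eqref{eq:H}, $\av{\min\{u^t,\rho\}}\to0$, and hence $u^t\to0$.

\smallskip
(ii) For any $\rho\in(0,1)$, take $k$ players who each receive a job of length $\rho M/k$ in every round. Take two servers with $p_1=\max\{1/k,\rho/2\}\le1/2$ and $p_2=1-p_1$. Both weights are at least $1/k$ and at least $\rho/2$.

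Suppose that every stored action sends the whole job to server $j$, that $u_j\le1$, and that the other server $j'$ is empty. Each player's background is $0$ at $j'$ and at least $(k-1)\rho/(kp_j)$ at $j$. Its whole job raises server $j'$ to level
\[
\frac\rho{kp_{j'}}\le\frac{(k-1)\rho}{kp_j},
\]
where the inequality is equivalent to $p_{j'}\ge1/k$. So every player sends its whole job to $j'$. The next state has $u'_j=0$ and $u'_{j'}=(\rho/p_{j'}-1)^+\le1$, which is the same situation with the servers exchanged.

Start with empty servers and with all stored actions on server $2$. The players then alternate between the servers forever, which proves Remark~\ref{rem:lag}. At every odd time, server $1$ has level $(\min\{k\rho,2\}-1)^+$, and this is positive when $\rho>1/k$.\qed

\end{document}
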